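# Crossing trajectories in kinetic-regularized ODE-Net: non-existence for the ideal learning problem and sharp scaling laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of ODE-Net with kinetic regularization as the weight decay $\epsilon$ tends to zero. Isobe and Okumura proposed an ideal learning problem, posed over all square-integrable vector fields, as a model of this limit. We compute its infimum and characterize when it is attained. Contrary to their existence theorem, it has no minimizer for noiseless data whose optimal straight trajectories cross. A network must then interleave the crossing streams on a fine scale, and we determine the cost. The least energy exceeds its limit by order $\epsilon^{1/(s+1)}$ for linear networks with a Sobolev kernel of order $s$, and by order $\epsilon^{1/2}$ for fully trained two-layer ReLU networks. The lower bounds hold for all crossing data with bounded density and Lipschitz optimal displacement. They are attained, in particular, for smooth data whenever the loss reads at most half of the $d$ coordinates. Frozen ReLU features then converge at the rate $\epsilon^{2/(d+5)}$. Trained networks achieve $\epsilon^{1/5}$ or better for all smooth data, in every dimension $d\ge2$.

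**Keywords:** ODE-Net, kinetic regularization, mean-field optimal control, energy scaling law, curse of dimensionality.

## 1 Introduction

An ODE-Net moves each input along a learned vector field and reads off a prediction at the final time. Penalizing the kinetic energy of this motion is meant to produce straight trajectories and simple vector fields [11, 13, 14]. Isobe and Okumura [12] formulated the resulting supervised learning problem variationally. They proved that it has a minimizer when the weight decay is positive and the network is linear in its parameters. To describe more expressive networks they introduced an *ideal* problem, and they left open how it is related to actual networks.

The purpose of this paper is to establish that relation. The starting point is that, in supervised learning, the straight paths preferred by the kinetic energy may cross, while the trajectories of a Lipschitz vector field cannot. We show that this conflict destroys the minimizer of the ideal problem. It also sets the rate at which actual networks approach their limit.

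### 1.1 Target problems and main results

Fix $d\ge2$ and $\lambda>0$, and let the terminal time be $1$. Let $\mathcal Y\subset\mathbb R^d$ be compact. Let $\mu_0$ be a compactly supported probability measure on $\mathbb R^d\times\mathcal Y$, with first marginal $\rho$. Consider a Borel vector field $v_t(z)$ on $\mathbb R^d$ and a distributional solution $\mu\in C([0,1];\mathcal P_2(\mathbb R^d\times\mathcal Y))$ of
$$\partial_t\mu_t+\operatorname{div}_z(v_t\mu_t)=0,\qquad \mu_t|_{t=0}=\mu_0. \tag{1.1}$$
The field does not depend on the label $y$. Set
$$\widehat J(\mu,v)=\int\ell\,d\mu_1+\frac\lambda2\int_0^1\!\!\int|v_t(z)|^2\,d\mu_t(z,y)\,dt .$$
The following two problems are taken from [12].

**Problem 1.1** (Kinetic regularized learning problem). Given a network $v(z,\theta)$ and $\epsilon>0$, minimize
$$J_\epsilon(\theta)=\widehat J(\mu,v)+\frac\epsilon2\int_0^1|\theta_t|^2dt$$
over square-integrable $\theta$, where $v_t=v(\cdot,\theta_t)$ and $\mu$ solves (1.1).

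**Problem 1.2** (Ideal learning problem). Minimize $\widehat J(\mu,v)$ over all solutions of (1.1) with $v\in L^2(d\mu_t\,dt)$.

**Assumption 1.3.** The loss $\ell\ge0$ is continuous. Each $\ell(\cdot,y)$ is convex and has an $M$-Lipschitz gradient.

The squared loss and the cross-entropy satisfy this assumption. Let $L(z,x)=\mathbb E_{\mu_0}[\ell(z,y)\mid x]$, and define
$$u(x)=\operatorname*{argmin}_{w}\Big\{L(x+w,x)+\frac\lambda2|w|^2\Big\},\qquad \hat u(x,y)=\operatorname*{argmin}_{w}\Big\{\ell(x+w,y)+\frac\lambda2|w|^2\Big\}.$$
These are the best displacements without and with knowledge of the label. Both are Borel and bounded on the data. Denote the $\mu_0$-integrals of the two minimum values by $J_*$ and $J_{\rm lab}$, respectively. Then $J_{\rm lab}\le J_*$, with equality exactly when $\hat u=u$ almost everywhere. Equality holds for *noiseless* data, for which $y$ is a function of $x$. The optimal straight trajectories are
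$$F_t(x)=x+tu(x).$$

**Definition 1.4** (Crossing data). The data are *crossing* if there is no Borel field $v$ such that $v_t(F_t(x))=u(x)$ for $dt\otimes\rho$-a.e. $(t,x)$.

One nondegenerate intersection is enough. Suppose that $F_t(x)=F_t(x')$ with $x\ne x'$ and $0<t<1$. Suppose also that, near both points, $\rho$ has a positive density, $u$ is $C^1$ and $DF_t$ is invertible. By the inverse function theorem, $v$ would have to be close to both $u(x)$ and $u(x')\neq u(x)$ almost everywhere on an open set. Hence the data are crossing, and they remain so under $C^1$-small changes of $u$.

**Example 1.5.** Let $\ell(z,y)=\frac12(z_1-y_1)^2$. Let $\rho$ be uniform on the two unit balls centered at $\mp2e_1$, and give these balls the labels $\pm(2+4\lambda)e_1$. Then $u(x)=(y_1-x_1)e_1/(1+\lambda)$. The two centers meet at time $1/2$, so these noiseless data are crossing.

Our first result solves Problem 1.2.

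**Theorem 1.6** (Ideal learning problem). *Under Assumption 1.3, the infimum in Problem 1.2 equals $J_{\rm lab}$. It is attained if and only if some Borel field $v$ satisfies*
$$v_t(x+t\hat u(x,y))=\hat u(x,y)\quad\text{for }dt\otimes\mu_0\text{-a.e. }(t,x,y). \tag{1.2}$$
*In particular, for noiseless data a minimizer exists if and only if the data are not crossing.*

Thus Example 1.5 is a counterexample to the existence statement [12, Theorem 1.7]. Remark 6.1 identifies the step that fails.

For actual networks the relevant value is $J_*$. We study the *gap*
$$G(\epsilon)=\inf_\theta J_\epsilon(\theta)-J_* .$$

**Assumption 1.7.** The measure $\rho$ has a bounded density, and $u$ agrees $\rho$-a.e. with a bounded Lipschitz map on $\mathbb R^d$, again denoted by $u$.

This covers Lipschitz regression functions under the squared loss, as well as finitely many classes at positive distance from one another.

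**Definition 1.8** (Networks).

1. A *linear network* is $v(z,\theta)=\theta f(z)$, where $f$ is a Lipschitz map from $\mathbb R^d$ to a separable Hilbert space $\mathcal H$ and $\theta\in\mathcal H^d$. It has *order* $s>d/2$ if $\theta\mapsto\theta f|_B$ is bounded into $H^s(B;\mathbb R^d)$ for every ball $B$. It has *exact order* $s$ if these maps are also onto, which forces $s>d/2+1$.
2. A *two-layer network* is $v(z,\theta)=\sum_ja_j(w_j\cdot z+b_j)_+$, with $|\theta|^2=\sum_j(|a_j|^2+|w_j|^2+b_j^2)$. In this case the infimum defining $G$ also runs over all finite widths.

Linear networks are those of [12, Assumption 1.4], with infinite width allowed. Matérn kernels give every exact order $s>d/2+1$. The *frozen ReLU features*
$$f(z)=\big((w\cdot z+b)_+\big)_{(w,b)\in\mathbb S^d}\in L^2(\mathbb S^d)$$
have exact order $(d+3)/2$ by [18, Theorem 2.3].

Our sharp upper bounds use one of two hypotheses.

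- **(H1)** The map $u$ takes values in a linear subspace of dimension at most $d/2$.
- **(H2)** We have $s<d$. Moreover, for some bounded open set $\Omega\supset\operatorname{supp}\rho$, the measures $m_t=(F_t)_\#(1_\Omega\,dx)$ have a density in $L^{2s/d}((0,1)\times\mathbb R^d)$.

Since $\lambda u(x)=-\nabla_zL(x+u(x),x)$, (H1) can be arranged whenever the loss sees $z$ through a linear readout of rank at most $d/2$. For $s<d$, (H2) holds for almost every linear perturbation of any $C^2$ map $u$ (Appendix A).

Below, $c,C>0$ may depend on $d,\lambda,\ell,\mu_0,u$ and $f$. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Theorem 1.9** (Scaling law for linear networks). *Let Assumptions 1.3 and 1.7 hold, and let the data be crossing. For a linear network of order $s$ and all small $\epsilon$,*
$$G(\epsilon)\ge c\,\epsilon^{1/(s+1)} .$$
*If the order is exact and (H1) or (H2) holds, then $G(\epsilon)\asymp\epsilon^{1/(s+1)}$.*

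**Theorem 1.10** (Scaling law for two-layer networks). *Let Assumptions 1.3 and 1.7 hold. For two-layer networks and all small $\epsilon$, the following hold.*

1. *If the data are crossing, then $G(\epsilon)\ge c\,\epsilon^{1/2}$.*
2. *If $u\in C^\infty$ satisfies (H1), then $G(\epsilon)\le C\epsilon^{1/2}$.*
3. *For every $u\in C^\infty$, we have $G(\epsilon)\le C\epsilon^{1/5}$.*

Let $W(\eta)$ be the infimum of $\int_0^1|\theta_t|^2dt$ over all parameters with $\widehat J\le J_*+\eta$.

**Corollary 1.11** (Frozen and trained features). *Let Assumptions 1.3 and 1.7 hold. For all crossing data with $u\in C^\infty$ satisfying (H1), and for small $\epsilon$ and $\eta$,*
$$\begin{aligned}
G(\epsilon)&\asymp\epsilon^{2/(d+5)}, & W(\eta)&\asymp\eta^{-(d+3)/2} &&\text{for frozen ReLU features},\\
G(\epsilon)&\asymp\epsilon^{1/2}, & W(\eta)&\asymp\eta^{-1} &&\text{for two-layer networks}.
\end{aligned}$$

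### 1.2 Contributions of the paper

The upper bounds identify the limit of Problem 1.1. The values converge to $J_*$, and by Lemma 3.1 the trajectories converge to the segments $F_t(x)$. For crossing data this limit is a multi-stream flow, which no vector field generates. If $\hat u\ne u$, the ideal problem also has the wrong value, because singular fields can sort coincident inputs by their labels.

The slow rates are caused by crossing. If $u$ is smooth and $\operatorname{Lip}u<1$, then the smooth field $u\circ F_t^{-1}$ generates the segments. In that case $G(\epsilon)=O(\epsilon)$ for two-layer networks and for every exact order. For crossing data, the exponents in the lower bounds depend only on the architecture. Moreover, every Lipschitz architecture with excess energy at most $\eta$ has $\int_0^1\operatorname{Lip}v_t\,dt\ge c\eta^{-1/2}$ (Corollary 4.2). Here kinetic regularization makes the vector field rough.

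Finally, freezing the features produces a curse of dimensionality on each individual data set, including Example 1.5. No radial kernel avoids it. If $\langle f(z),f(z')\rangle$ depends only on $|z-z'|$, then the network has order $(d+1)/2$ (Appendix B), and so $G(\epsilon)\ge c\,\epsilon^{2/(d+3)}$. The Gaussian kernel has every order, so its gap decays more slowly than any power of $\epsilon$.

### 1.3 Organization of the paper

Section 2 reviews related work, and Section 3 collects the tools. Section 4 proves the lower bounds. Section 5 gives three constructions and completes the proofs of the scaling laws. Section 6 treats the ideal problem, and Section 7 lists what remains open. The appendices concern (H2) and radial kernels.

## 2 Background and related works

### 2.1 Kinetic regularization of ODE-Net

Finlay et al. [11] used the kinetic penalty for generative models. Karkar et al. [14] used it for classifiers, and Kan et al. [13] for Transformers. The existence theorem in [14] constrains only the law of the output. Its minimizers are optimal transport maps, whose trajectories do not cross. Marzouk, Ren and Zech [19] obtained approximation rates for straight-line flows under a condition designed to exclude crossing. The formulation in [12] carries the label along with each particle, and this is what makes crossing possible.

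Dupont, Doucet and Teh [9] emphasized that ODE trajectories cannot cross, and they added empty coordinates as a remedy. In our setting the data have a density on $\mathbb R^d$, so no coordinate is empty.

ODE-Nets with kernel vector fields are studied in [3]. The advantage of trained over frozen features in static regression is well known [2]. Dogariu and Bruna [8] compare the two in dynamic transport. They find a separation for infinitesimal transports that disappears in their non-perturbative example, and they ask whether depth can compensate for fixed features. Corollary 1.11 shows that depth cannot compensate for frozen ReLU features in the supervised problem with kinetic cost. It does not decide their question for unlabelled transport.

### 2.2 Relaxation and microstructure

Multi-stream flows as limits of least action problems go back to Brenier [5]. The closest analogue of Theorem 1.6 is due to Liu, Pego and Slepčev [17], who showed that the least action between shapes is approached by sprays of small droplets and is rarely attained. Chambolle and Hertrich [7, Appendix B.2] give non-crossing couplings whose weak limit is crossing. We are not aware of earlier sharp bounds on the regularity needed to approach a crossing flow. Our scaling laws follow the pattern of Kohn and Müller [15], in which a lower bound valid for all competitors is matched by a construction.

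Two ingredients of our constructions are borrowed. Compressing grid cells and then moving them as points is standard in universal approximation by flows [16, 20]. Storing information in the fine digits of a number is the idea behind bit extraction [4]. The additional difficulty here is that almost every particle must keep nearly its prescribed velocity during almost the whole time interval.

## 3 Preliminaries

Assumptions 1.3 and 1.7 are in force in Sections 3–5.

### 3.1 Excess energy

Call a Borel field $v$ *regular* if $\int_0^1(|v_t(0)|+\operatorname{Lip}v_t)\,dt<\infty$. Both kinds of network give regular fields when $\theta\in L^2$. A regular field has a flow $\Phi_t$, and the solution of (1.1) is $(\Phi_t\times\mathrm{Id})_\#\mu_0$ [1, Section 8.1]. We then write $\widehat J(v)$ for its energy, and we set
$$D(v)=\int_0^1\!\!\int|\dot\Phi_t(x)-u(x)|^2\,d\rho(x)\,dt .$$

**Lemma 3.1.** *For regular $v$, we have $\frac\lambda2D(v)\le\widehat J(v)-J_*\le\frac{\lambda+M}2D(v)$.*

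*Proof.* Let $X$ be an absolutely continuous path starting at $x$. Write $u=u(x)$ and $e=X(1)-x-u=\int_0^1(\dot X-u)\,dt$. Since $\nabla_zL(x+u,x)=-\lambda u$,
$$\begin{aligned}
&L(X(1),x)+\frac\lambda2\int_0^1|\dot X|^2dt-L(x+u,x)-\frac\lambda2|u|^2\\
&\quad=\big[L(x+u+e,x)-L(x+u,x)-\nabla_zL(x+u,x)\cdot e\big]+\frac\lambda2\int_0^1|\dot X-u|^2dt .
\end{aligned}\tag{3.1}$$
The bracket lies between $0$ and $M|e|^2/2$, and $|e|^2\le\int_0^1|\dot X-u|^2dt$. Integrate with respect to $\rho$. ∎

### 3.2 Crossing streams

**Lemma 3.2.** *Let the data be crossing, and let $\eta>0$. There exist velocities $\bar u\ne\bar u'$, a constant $c_1>0$ and a bounded Borel set $E\subset(0,1)\times\mathbb R^d$ of positive measure with the following property. Put*
$$\Delta=|\bar u-\bar u'|,\qquad S=\{|u-\bar u|<\eta\Delta\},\qquad S'=\{|u-\bar u'|<\eta\Delta\}.$$
*For a.e. $t$, both $(F_t)_\#(\rho|_S)$ and $(F_t)_\#(\rho|_{S'})$ have density at least $c_1$ on the slice $E_t$.*

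*Proof.* The locally Lipschitz map $(t,x)\mapsto(t,F_t(x))$ has Jacobian $\det(I+tDu(x))$. For a.e. $x$ this is a nonzero polynomial in $t$, so it vanishes only on a null set of pairs $(t,x)$. By the area formula, preimages of null sets under this map are null. Hence the image $m$ of $dt\otimes\rho$ is absolutely continuous.

Let $\pi_{t,z}$ be the conditional law of $u(x)$ given $(t,F_t(x))=(t,z)$. If it were a Dirac mass $m$-a.e., its barycenter would contradict Definition 1.4. So its support contains two points on a set of positive $m$-measure. By countability, there are rational vectors $\bar u\ne\bar u'$ such that $\pi_{t,z}$ charges both $B(\bar u,\eta\Delta)$ and $B(\bar u',\eta\Delta)$ on a set of positive $m$-measure. The two densities in the statement are therefore both positive on a set of positive Lebesgue measure. It remains to take $c_1$ small. ∎

### 3.3 Polynomial inequalities

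For a closed cube $Q$ of side $h$, let $Q^*$ be the concentric cube of side $3h$.

**Lemma 3.3.** *For each $k$ there are $K\ge1$ and $\kappa\in(0,1]$, depending only on $d$ and $k$, with the following property. If the closed $\kappa h$-neighborhood of a set $Z\subset Q^*$ covers at least half of the volume of $Q$, then*
$$\sup_{Q^*}|P|\le K\sup_Z|P|$$
*for every polynomial $P$ of degree at most $k$.*

*Proof.* Let $Z'$ be the covered part of $Q$. The multivariate Remez inequality [6] gives $\sup_{Q^*}|P|\le C_1\sup_{Z'}|P|$. By scaling and equivalence of norms, $P$ has Lipschitz constant at most $C_2h^{-1}\sup_{Q^*}|P|$ on $Q^*$. Therefore
$$\sup_{Q^*}|P|\le C_1\sup_Z|P|+C_1C_2\kappa\sup_{Q^*}|P| .$$
Choose $\kappa\le1/(2C_1C_2)$. ∎

For a continuous field $w$, define
$$e_Q(w)=\inf_{\deg P\le k}\ \sup_{Q^*}|w-P| .$$
Let $s>d/2$ and $k=\lceil s\rceil-1$. The Bramble–Hilbert lemma, in its fractional form [10] if necessary, and the Sobolev embedding give
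$$e_Q(w)\le Ch^{s-d/2}|w|_{H^s(Q^*)} . \tag{3.2}$$

### 3.4 Focusing fields

Let $\omega$ be odd, $1$-periodic and Lipschitz, with $\omega(\xi)=\xi$ for $|\xi|\le1/8$ and
$$\tfrac12\operatorname{dist}(\xi,\tfrac12\mathbb Z)\le\omega(\xi)\le\operatorname{dist}(\xi,\tfrac12\mathbb Z)\qquad(0\le\xi\le\tfrac12).$$
For linear networks we fix a smooth such function. For two-layer networks we use the triangle wave, for which the upper bound is an equality.

The *focusing field* with mesh $h\le1$, duration $\tau$ and accuracy $\alpha\le1/2$ is
$$\varphi_t(r)=-h\sigma'(t)\,\omega(r/h),\qquad\sigma(t)=\min\Big\{\frac t{\tau-t},\,4\log\frac1\alpha\Big\},\qquad0\le t<\tau .$$
Note that $0\le\sigma'\le(1+\sigma)^2/\tau\le C\tau^{-1}\log^2(1/\alpha)$.

**Lemma 3.4.** *The flow of $\varphi$ preserves each cell $[h(n-\frac12),h(n+\frac12)]$, $n\in\mathbb Z$. A point that starts at distance at least $\alpha h$ from the ends of its cell finishes within $\alpha h$ of $hn$. The average of $\int_0^\tau|\dot r|^2dt$ over the initial points in a cell is at most $Ch^2/\tau$.*

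*Proof.* With $\xi=r/h$, the equation is $d\xi/d\sigma=-\omega(\xi)$, and all points of $\frac12\mathbb Z$ are equilibria. By symmetry we may take $\xi\in[0,\frac12]$. On $[\frac14,\frac12]$ the quantity $\frac12-\xi$ grows at exponential rate at least $\frac12$. On $[0,\frac14]$ the quantity $\xi$ decays at exponential rate at least $\frac12$.

Hence, if $\frac12-\xi(0)\ge e^{-\sigma/4}$, then $\xi(\sigma/2)\le\frac14$ and $\xi(\sigma)\le e^{-\sigma/4}$. This proves the second assertion. It also shows that the cell average of $\omega(\xi(\sigma))^2$ is at most $Ce^{-\sigma/4}$. The average energy is thus at most
$$Ch^2\int_0^\tau\sigma'^2e^{-\sigma/4}dt\le\frac{Ch^2}\tau\int_0^\infty(1+\sigma)^2e^{-\sigma/4}d\sigma .\qquad∎$$

Suppose that $\varphi$ is applied to some of the coordinates of a point with law $\rho$. Since $\rho$ has bounded density and support, the mean energy is at most $Ch^2/\tau$. The points that are not focused to the stated accuracy have mass at most $C\alpha$. We call them *exceptional*.

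### 3.5 Realizing fields by networks

In each construction below, the trajectories starting in $\operatorname{supp}\rho$ stay in a ball $B$ that does not depend on the small parameters. It therefore suffices to realize the field on $B$.

For a linear network of exact order $s$, the map $\theta\mapsto\theta f|_B$ has a bounded linear right inverse. So a field $v_t$ is realized measurably in $t$, with $|\theta_t|\le C\|v_t\|_{H^s(B)}$.

The *path norm* of a two-layer network is $\sum_j|a_j||(w_j,b_j)|$. It is at most $|\theta|^2/2$, with equality after rescaling the neurons. We use two facts.

- **(N1)** A continuous piecewise affine function $g$ of one coordinate, with $n$ kinks in $B$ and slopes bounded by $\Lambda$, is realized on $B$ with path norm at most $C(\sup_B|g|+(n+1)\Lambda)$.
- **(N2)** A smooth field $w$ is a uniform limit on $B$ of networks with path norm at most $C\|w\|_{H^{(d+3)/2}(B)}$.

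For (N1), use one neuron for each kink and three for the affine part. For (N2), [18, Theorem 2.3] represents $w$ as an integral of neurons over $\mathbb S^d$. The density has $L^2$ norm, and hence $L^1$ norm, at most $C\|w\|_{H^{(d+3)/2}(B)}$. Partition the sphere into small pieces and replace each piece by one neuron.

## 4 Kinetic Regularization and Lower Bounds

We show that a field with $D(v)\ll h^2$ oscillates with amplitude of order one in a fixed proportion of the cubes of side $h$. The flow may compress mass arbitrarily, so the argument uses only the positions that the particles occupy.

**Proposition 4.1.** *Let the data be crossing, and fix $k\ge0$. There are $c,h_0>0$ and a ball $B$ such that, for every $h\le h_0$ and every regular $v$ with $D(v)\le ch^2$,*
$$\int_0^1h^d\,\#\{Q:\ Q^*\subset B,\ e_Q(v_t)\ge c\}\,dt\ge c. \tag{4.1}$$
*Here $Q$ runs over the cubes of the grid of side $h$.*

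*Proof.* Take $K$ and $\kappa$ from Lemma 3.3, and apply Lemma 3.2 with $\eta=1/(8K)$. Choose $B$ to contain $Q^*$ whenever $h\le1$ and $Q$ meets some $E_t$.

*Step 1: Many cubes contain both streams.* Call $(t,Q)$ *dense* if $|E_t\cap Q|\ge\frac34h^d$. The averages of $1_{E_t}$ over the grid cubes converge to $1_E$ in $L^1((0,1)\times\mathbb R^d)$ as $h\to0$. Hence, for small $h$,
$$\int_0^1h^d\,\#\{Q:(t,Q)\text{ is dense}\}\,dt\ge|E|/2 .$$

*Step 2: Few cubes are affected by errors.* Call $x$ *bad at time $t$* if
$$|\Phi_t(x)-F_t(x)|>\kappa h\quad\text{or}\quad|\dot\Phi_t(x)-u(x)|>\eta\Delta .$$
We may assume that $\kappa h\le\eta\Delta$. Since $\int|\Phi_t-F_t|^2d\rho\le D(v)$ for all $t$, the bad pairs $(t,x)$ have $dt\otimes\rho$-measure at most $2D(v)/(\kappa h)^2$.

Call $(t,Q)$ *spoiled* if the bad points with $F_t(x)\in Q$ have mass greater than $c_1h^d/4$. For $c$ small,
$$\int_0^1h^d\,\#\{Q:(t,Q)\text{ is spoiled}\}\,dt\le\frac{8D(v)}{c_1\kappa^2h^2}\le|E|/4 .$$

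*Step 3: Oscillation in the remaining cubes.* Let $(t,Q)$ be dense and not spoiled. Set
$$Z=\{\Phi_t(x):\ x\in S,\ F_t(x)\in Q,\ x\text{ is not bad}\}\subset Q^* ,$$
and let $Z'$ be the closed $\kappa h$-neighborhood of $Z$. Every $x\in S$ with $F_t(x)\in Q\setminus Z'$ is bad. By Lemma 3.2,
$$c_1|(E_t\cap Q)\setminus Z'|\le c_1h^d/4 .$$
So $Z'$ covers at least half of $Q$. Also, $|v_t-\bar u|\le2\eta\Delta$ on $Z$.

Let $P$ have degree at most $k$, and put $e=\sup_{Q^*}|v_t-P|$. Lemma 3.3 gives
$$\sup_{Q^*}|P-\bar u|\le K(e+2\eta\Delta)=Ke+\Delta/4 .$$
The same argument with $S'$ gives the same bound for $P-\bar u'$. Adding the two bounds yields $e\ge\Delta/(4K)$. Together with Steps 1 and 2, this proves (4.1). ∎

**Corollary 4.2.** *Let the data be crossing. If $h$ is small and $D(v)\le ch^2$, then $\int_0^1\operatorname{Lip}v_t\,dt\ge c/h$. If $v$ is given by a network, then also*
$$\int_0^1|\theta_t|^2dt\ge ch^{-q}, \tag{4.2}$$
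*where $q=2s$ for a linear network of order $s$, and $q=2$ for two-layer networks.*

*Proof.* We bound the integrand of (4.1) by Chebyshev's inequality. There are $O(h^{-d})$ cubes, and $e_Q(v_t)\le Ch\operatorname{Lip}v_t$. This gives the first assertion.

For a linear network, (3.2) and the bounded overlap of the cubes $Q^*$ give
$$h^d\sum_Qe_Q(v_t)^2\le Ch^{2s}|\theta_t|^2 .$$

For a two-layer network take $k=1$. The $j$-th neuron is affine on $Q^*$ unless its hyperplane meets $Q^*$. This happens for $O(h^{1-d})$ cubes, and on these the neuron is bounded by $Ch|a_j||w_j|$. Therefore
$$h^d\sum_Qe_Q(v_t)\le Ch^2|\theta_t|^2 .\qquad∎$$

*Proof of the lower bounds in Theorems 1.9 and 1.10.* Put $h=\epsilon^{1/(q+2)}$. For every $\theta$, either $D(v)>ch^2$, or $\epsilon\int_0^1|\theta_t|^2dt\ge c\epsilon h^{-q}=ch^2$. By Lemma 3.1, $G(\epsilon)\ge c\,\epsilon^{2/(q+2)}$. ∎

## 5 Microstructures and Upper Bounds

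For small $h$ we construct networks with
$$D(v)\le Ch^2,\qquad\int_0^1|\theta_t|^2dt\le Ch^{-q}. \tag{5.1}$$
Put $t_0=1/(4+4\operatorname{Lip}u)$. For $t\le2t_0$ we have $\operatorname{Lip}(F_t-\mathrm{Id})\le\frac12$, so no crossing has yet occurred. The first two constructions use this time to prepare the data.

### 5.1 Lanes

Under (H1), each particle records its velocity as a small sideways displacement. Particles with different velocities then travel in different lanes.

**Proposition 5.1.** *Assume (H1). Then (5.1) can be achieved with $q=2s$ by a linear network of exact order $s$. If $u\in C^\infty$, it can be achieved with $q=2$ by a two-layer network.*

*Proof.* After a rotation, $u$ takes values in $\operatorname{span}(e_1,\dots,e_k)$, where $2k\le d$. For $t\le2t_0$, the curves $F_t(x)$ are the trajectories of the bounded and uniformly Lipschitz field $\bar v_t=u\circ F_t^{-1}$.

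Choose a field $\tilde v_t$ with values in the same subspace such that $\sup_B|\tilde v_t-\bar v_t|\le Ch$. In the linear case, mollify $\bar v_t$ at scale $h$. In the two-layer case $\bar v$ is smooth, and (N2) provides networks $\tilde v_t$ that are piecewise constant in time and have bounded path norm.

Let $\varphi$ have mesh $h$, duration $t_0$ and accuracy $h^2$. Put $\nu=1/(16+16\sup|u|)$, and define
$$v_t(z)=\begin{cases}
\tilde v_t(z)+\sum_{i\le k}\varphi_t(z_{k+i})\,e_{k+i}, & 0\le t<t_0,\\[2pt]
\tilde v_t(z)+\dfrac{\nu h}{t_0}\sum_{i\le k}(\tilde v_t(z))_i\,e_{k+i}, & t_0\le t<2t_0,\\[6pt]
\nu^{-1}\sum_{i\le k}\omega(z_{k+i}/h)\,e_i, & 2t_0\le t\le1.
\end{cases}$$

Up to time $2t_0$, the terms added to $\tilde v$ displace each particle by $O(h)$. Grönwall's inequality gives $|\Phi_t(x)-F_t(x)|\le Ch$, and hence
$$\tilde v_t(\Phi_t(x))=u(x)+O(h).$$
With Lemma 3.4, this interval contributes at most $Ch^2$ to $D(v)$.

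At time $2t_0$, each non-exceptional particle satisfies
$$z_{k+i}/h\in\mathbb Z+\nu u_i(x)+O(h)\qquad(i\le k).$$
These coordinates do not move afterwards. Since $\omega(\xi)=\xi$ for $|\xi|\le\frac18$, the particle continues with velocity $u(x)+O(h)$. The exceptional particles have mass $O(h^2)$ and bounded speed. Thus $D(v)\le Ch^2$.

In the linear case $h\sigma'\le C$, so $|D^lv_t|\le C_lh^{-l}$ for all $l\ge0$. Interpolation gives $\|v_t\|_{H^s(B)}\le Ch^{-s}$.

In the two-layer case, (N1) bounds the path norm in the three stages by $C(1+\sigma'/h)$, $C$ and $Ch^{-2}$. Its time integral is at most $Ch^{-2}$. ∎

### 5.2 Droplets

Without (H1), no direction need be free for lanes. We compress the data into droplets and perturb their velocities at random, so that close encounters are rare.

**Proposition 5.2.** *For a linear network of exact order $s$ satisfying (H2), the bounds (5.1) can be achieved with $q=2s$.*

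*Proof.* Put $\beta=2s-d\in(2,d)$ and $p=2s/d=1+\beta/d$. Let $u_h$ be the mollification of $u$ at scale $h$, and set $F^h_t=\mathrm{Id}+tu_h$.

*Step 1: Compression.* Apply $\varphi$ to every coordinate, with mesh $h$, duration $t_0$ and accuracy $h^{2s}$. Let $\Psi_t$ be the resulting flow. For $t\le t_0$ set $\Phi_t=F_t^h\circ\Psi_t$. This is the flow of
$$v_t=\big(u_h+(I+tDu_h)\varphi_t\big)\circ(F_t^h)^{-1}.$$
Since $|u_h(\Psi_t(x))-u(x)|\le Ch$, Lemma 3.4 shows that this stage contributes at most $Ch^2$ to $D(v)$.

In the variable $\xi=z/h$, the maps $u_h$, $Du_h$ and $\varphi_t$ are bounded together with all their derivatives. The map $\xi\mapsto F_t^h(h\xi)/h$ has Jacobian matrix within $\frac12$ of $I$ and bounded higher derivatives. Hence $|D^lv_t|\le C_lh^{-l}$, and $\|v_t\|_{H^s(B)}\le Ch^{-s}$.

*Step 2: Free flight.* Let $x_i$ be those points of $h\mathbb Z^d$ whose cells meet $\operatorname{supp}\rho$. For small $h$ these cells lie in $\Omega$. Let $\zeta_i$ be independent and uniformly distributed in $B(0,\frac12)$. For $t\ge t_0$ define
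$$X_i(t)=F_t^h(x_i)+(t-t_0)h\zeta_i,\qquad r_i(t)=\tfrac12\min\Big\{h,\ \min_{j\ne i}|X_i(t)-X_j(t)|\Big\}.$$
Fix $\chi\in C_c^\infty(B(0,1))$ with $\chi=1$ on $B(0,\frac12)$, and set
$$v_t(z)=\sum_i\dot X_i\,\chi\Big(\frac{z-X_i(t)}{r_i(t)}\Big).$$
We shall choose the $\zeta_i$ so that all the radii stay positive. The supports are disjoint, so $|v_t|\le C$. For every integer $l\ge0$ and arbitrary coefficients $c_i$,
$$\Big\|\sum_ic_i\,\chi\big((\cdot-X_i)/r_i\big)\Big\|_{H^l}^2\le C_l\sum_i|c_i|^2r_i^{d-2l}.$$
Interpolation between these weighted $\ell^2$ spaces gives the same estimate for $l=s$. Therefore
$$\|v_t\|_{H^s}^2\le C\sum_ir_i(t)^{-\beta}. \tag{5.2}$$

*Step 3: Close encounters.* We have $|X_i(t)-F_t(x_i)|\le Ch$. So there is a constant $C_0$ such that $|X_i(t)-X_j(t)|\le h$ is possible only for the indices counted by
$$n_i(t)=\#\{j:\ |F_t(x_j)-F_t(x_i)|\le C_0h\}\ge1 .$$
For $t\le2t_0$, the points $X_i(t)$ are at least $h/4$ apart. For $t\ge2t_0$, they are independent and have densities bounded by $Ch^{-d}$. In both cases,
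$$\mathbb P(r_i<r)\le\min\{1,\ Cn_i(r/h)^d\}\qquad(r>0).$$
Since $\beta<d$, integration against $\beta r^{-\beta-1}dr$ gives
$$\mathbb E\,r_i^{-\beta}\le Ch^{-\beta}n_i^{p-1}.$$

For a grid cube $Q$, let $Q^+$ be its $C_1h$-neighborhood, with $C_1$ a large constant. Each cell has volume $h^d$, and its image under $F_t$ has diameter $O(h)$. Hence $h^{-d}m_t(Q^+)$ bounds both the number of indices $i$ with $F_t(x_i)\in Q$ and each of the corresponding numbers $n_i$. By Hölder's inequality and bounded overlap,
$$\sum_in_i^{p-1}\le\sum_Q\big(h^{-d}m_t(Q^+)\big)^p\le Ch^{-d}\|m_t\|_{L^p}^p .$$
By (H2), we can therefore fix the $\zeta_i$ so that
$$\int_{t_0}^1\sum_ir_i(t)^{-\beta}dt\le Ch^{-2s}. \tag{5.3}$$
Together with (5.2), this is the required bound on the parameters.

*Step 4: The droplets are carried rigidly.* Each $r_i$ is Lipschitz in $t$, uniformly in $h$. If $r_i(t)\le r\le h$ at some time, then $r_i\le Cr$ on a subinterval of $[t_0,1]$ of length $r$. By (5.3), $r^{1-\beta}\le Ch^{-2s}$. As $\beta>2$, it follows that $r_i(t)\ge ch^{2s}$ for all $i$ and $t$.

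At time $t_0$, a non-exceptional particle from the $i$-th cell lies within $Ch^{2s+1}$ of $X_i(t_0)$. For small $h$ this distance is less than $\frac12\min_tr_i(t)$. The particle thus moves with the constant velocity $\dot X_i=u(x)+O(h)$. The exceptional particles have mass $O(h^{2s})$ and bounded speed. Hence $D(v)\le Ch^2$. ∎

### 5.3 Digits

The droplet field treats about $h^{-d}$ cells separately. We now give a two-layer construction whose exponent does not depend on $d$. After a short preparation, each coordinate of a particle records its own velocity component and that of the next coordinate. Particles must overtake one another in each coordinate, so each record is unreadable at certain times. We arrange that two consecutive records are never unreadable together.

**Proposition 5.3.** *Suppose that $u$ is a uniform limit on $\operatorname{supp}\rho$ of two-layer networks with bounded path norm. Then, for every large integer $N$, there is a two-layer network with*
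$$D(v)\le CN^{-2},\qquad\int_0^1|\theta_t|^2dt\le CN^8 .$$

By (N2), the hypothesis holds for $u\in C^\infty$.

*Proof.* Choose a network $U$ of bounded path norm with $|U-u|\le1/N$ on $\operatorname{supp}\rho$. It is Lipschitz uniformly in $N$. On the unit neighborhood of $\operatorname{supp}\rho$ it is bounded by a constant $V\ge1$ independent of $N$. In this proof we put
$$h=\tau=N^{-2},\quad h'=\frac h{4N},\quad\delta=\frac{4V}N,\quad\alpha=N^{-4},\quad\gamma=\frac1{6N^2},\quad\kappa=\frac\gamma{2N}.$$
Coordinate indices are read modulo $d$. Since $d\ge2$, we can choose $\vartheta_i\in\{0,2\gamma,4\gamma\}$ with $\vartheta_i\ne\vartheta_{i+1}$ for all $i$.

*Step 1: Writing the velocity.* Apply the following four fields in turn, each for time $\tau$.

1. The focusing field of mesh $h$ and accuracy $\alpha$, in every coordinate.
2. The field $h'U/(\delta\tau)$.
3. A constant field $h'b/\tau$, with $b\in[0,1]^d$.
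4. The focusing field of mesh $h'$ and accuracy $\alpha$, in every coordinate.

By averaging over $b$, we can choose it so that the particles that are exceptional for the fourth field have mass at most $2d\alpha$. The total exceptional mass is then $O(\alpha)$.

Every particle stays within $O(h)$ of its starting point $x$. So the second field displaces it by $(h'/\delta)(u(x)+O(1/N))$, and by at most $h'N/4$. Since $h\mathbb Z^d\subset h'\mathbb Z^d$, a non-exceptional particle finishes within $\alpha h'$, in each coordinate, of a point $hn+h'j$ with
$$n,j\in\mathbb Z^d,\qquad|j|_\infty\le N/2,\qquad|\delta j-u(x)|\le C/N. \tag{5.4}$$

Define a matrix $\Gamma$ by $(\Gamma\xi)_i=4N(\vartheta_i\xi_i+\kappa\xi_{i+1})$. Its $\ell^\infty$ operator norm is at most $4/N$. For $t=(4+r)\tau$ with $0\le r<1$, apply
$$v_t(z)=\frac h\tau\,\Gamma(I+r\Gamma)^{-1}\omega(z/h),$$
where the triangle wave $\omega$ acts on each coordinate. For a non-exceptional particle, $\xi=z/h-n$ starts in $[-\frac16,\frac16]^d$. Since $\omega(\xi)=\xi$ on $[-\frac14,\frac14]^d$, it evolves as $(I+r\Gamma)\xi$. At time $5\tau$ we obtain
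$$z_i/h=n_i+\Big(\frac1{4N}+\vartheta_i\Big)j_i+\kappa j_{i+1}+\varrho_i,\qquad|\varrho_i|\le\frac\alpha{2N}<\frac\kappa4 .$$

The first field has mean energy at most $Ch^2/\tau=CN^{-2}$. The other four are uniformly bounded along the trajectories. Hence $[0,5\tau]$ contributes $O(N^{-2})$ to $D(v)$. By (N1), the time integral of the path norm over this interval is $O(N^3\log N)$.

*Step 2: Readable coordinates.* If the particle now moves with velocity $\delta j$, then
$$z_i(t)/h=n_i+(\vartheta(t)+\vartheta_i)j_i+\kappa j_{i+1}+\varrho_i,\qquad\vartheta(t)=\frac1{4N}+\frac{(t-5\tau)\delta}h. \tag{5.5}$$
Let $\mathcal F$ be the set of rational numbers with denominator at most $N$. Distinct elements of $\mathcal F$ differ by at least $N^{-2}=6\gamma$. Call coordinate $i$ *readable at time $t$* if
$$\operatorname{dist}(\vartheta(t)+\vartheta_i,\mathcal F)\ge\gamma .$$

Suppose that coordinates $i-1$ and $i$ were both unreadable. Since $2\gamma\le|\vartheta_i-\vartheta_{i-1}|\le4\gamma$, two elements of $\mathcal F$ would have distance strictly between $0$ and $6\gamma$. This is impossible. So at every time at least one of the two is readable.

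*Step 3: Reading the velocity.* Let coordinate $i$ be readable at time $t$. Consider the *code points*
$$h\big(l+(\vartheta(t)+\vartheta_i)k+\kappa k'\big),\qquad l,k,k'\in\mathbb Z,\quad|l|\le R/h,\quad|k|,|k'|\le N/2,$$
where the constant $R$ is chosen so that $|n|_\infty\le R/h$ in (5.4). There are $O(N^4)$ code points, and they lie in a bounded interval.

By readability, the numbers $l+(\vartheta(t)+\vartheta_i)k$ belonging to distinct pairs $(l,k)$ differ by at least $\gamma$. Also $|\kappa k'|\le\gamma/4$. So the code points form clusters indexed by $(l,k)$. Different clusters are at least $h\gamma/2$ apart, and the spacing within a cluster is $h\kappa$.

Define $g_{i,t}=\delta k$ and $\tilde g_{i,t}=\delta k'$ on the interval of radius $h\kappa/4$ about each code point. Extend both functions affinely between consecutive intervals, and by constants outside. They are bounded by $2V$ and have $O(N^4)$ kinks. Their slopes are bounded by
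$$C\max\Big\{\frac\delta{h\kappa},\frac{N\delta}{h\gamma}\Big\}\le CN^4 .$$
For $t\ge5\tau$ set
$$(v_t(z))_i=\begin{cases}g_{i,t}(z_i)&\text{if coordinate $i$ is readable at time $t$},\\ \tilde g_{i-1,t}(z_{i-1})&\text{otherwise}.\end{cases}$$
This field is well defined by Step 2, and it is measurable in $t$. By (N1), it is a network of width $O(N^4)$ and path norm $O(N^8)$.

Along the line (5.5) the field equals $\delta j$. By uniqueness, this line is the trajectory of the particle. The exceptional particles have mass $O(N^{-4})$ and bounded speed. Hence (5.4) gives $D(v)\le CN^{-2}$. ∎

### 5.4 Proofs of the scaling laws

*Proof of the upper bounds in Theorems 1.9 and 1.10.* By Lemma 3.1, (5.1) implies $G(\epsilon)\le C(h^2+\epsilon h^{-q})$. Choosing $h\asymp\epsilon^{1/(q+2)}$ gives $G(\epsilon)\le C\epsilon^{2/(q+2)}$. Propositions 5.1 and 5.2 provide $q=2s$ for linear networks. Proposition 5.1 provides $q=2$ for two-layer networks. Proposition 5.3 provides $q=8$, with $1/N$ in the role of $h$. ∎

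*Proof of Corollary 1.11.* The statements about $G$ follow from the two theorems, with $s=(d+3)/2$ for frozen features. By Lemma 3.1, the bounds (4.2) and (5.1) apply with $h$ equal to suitable multiples of $\sqrt\eta$. They give $W(\eta)\asymp\eta^{-q/2}$. ∎

## 6 Ideal Learning Problem

Only Assumption 1.3 is used in this section.

*Proof of Theorem 1.6.* *Step 1: Lower bound.* Let $(\mu,v)$ be admissible. Apply the superposition principle [1, Theorem 8.2.1] to the field $(v_t(z),0)$ on $\mathbb R^d\times\mathbb R^d$. It gives a random pair $(X,y)$ such that $X$ is absolutely continuous, $\dot X(t)=v_t(X(t))$ for a.e. $t$, and $(X(t),y)$ has law $\mu_t$. Use (3.1) with $\ell(\cdot,y)$ and $\hat u$ in place of $L(\cdot,x)$ and $u$. This yields
$$\widehat J(\mu,v)\ge J_{\rm lab}+\frac\lambda2\,\mathbb E\int_0^1|\dot X(t)-\hat u(X(0),y)|^2dt. \tag{6.1}$$

*Step 2: The infimum.* Partition $\mathbb R^d$ into half-open cubes of side $h$, and let $[z]$ be the center of the cube containing $z$. For $t<h$ use the field
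$$v_t(z)=\frac{[z]-z}{h-t}.$$
It moves each $x$ to $[x]$ at a constant speed of at most $\sqrt d/2$. From time $h$ on, let the particle with data $(x,y)$ move with the constant velocity $[\hat u(x,y)]$.

Only finitely many affine paths occur after time $h$, and two paths with different velocities meet at most once. So, except at finitely many times, the velocity is a Borel function of time and position. The laws of the particles and their labels therefore form an admissible pair.

Each particle ends at $x+\hat u(x,y)+O(h)$ and satisfies $\int_0^1|\dot X|^2dt=|\hat u(x,y)|^2+O(h)$. Hence $\widehat J\to J_{\rm lab}$ as $h\to0$.

*Step 3: Attainment.* If $\widehat J(\mu,v)=J_{\rm lab}$, then (6.1) forces $X(t)=X(0)+t\hat u(X(0),y)$ almost surely. This gives (1.2). Conversely, if (1.2) holds, then the laws of $(x+t\hat u(x,y),y)$ solve (1.1) and have energy $J_{\rm lab}$. For noiseless data $\hat u=u$, so (1.2) says exactly that the data are not crossing. ∎

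**Remark 6.1.** The argument in [12, Section 5] first minimizes over probability measures on pairs consisting of a label and a path. That problem does have a minimizer. Converting it back to a solution of the continuity equation, however, gives a velocity that depends on the label, which Problem 1.2 does not allow. The existence theorem for linear networks, [12, Theorem 1.5], is not affected.

## 7 Conclusion

We have identified the limit of kinetic-regularized ODE-Net training as a family of straight trajectories that may cross. When they do, nearly optimal networks oscillate on a fine scale. The cost of these oscillations is $\epsilon^{1/(s+1)}$ for Sobolev kernels under (H1) or (H2), and $\epsilon^{1/2}$ for trained two-layer networks on smooth data under (H1).

Three questions remain. For two-layer networks without (H1), we have only placed the exponent between $1/5$ and $1/2$. We have not tracked how the constants depend on $d$. Finally, Assumption 1.7 excludes classes that touch and data concentrated on lower-dimensional sets, for which other scaling laws may hold.

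## Appendix A. Genericity of (H2)

**Proposition A.1.** *Let $\Omega$ be a ball and let $u_0\in C^2(\mathbb R^d;\mathbb R^d)$. For almost every $A\in\mathbb R^{d\times d}$, the map $u(x)=u_0(x)+Ax$ on $\Omega$ satisfies $\int_0^1\|m_t\|_{L^p}^pdt<\infty$ for all $1<p<2$.*

*Proof.* It suffices to treat one exponent $p=1+\beta$, with $A$ uniformly distributed in a ball of matrices. There is $t_*>0$ such that $m_t$ is uniformly bounded for $t\le t_*$. Fix $t\ge t_*$ and $x\in\Omega$.

The random matrix $H=DF_t(x)$ has bounded density and bounded support. Its determinant is, up to sign, the product of the distances from each column to the span of the preceding columns. Since $\beta<1$, integrating over one column at a time gives $\mathbb E|\det H|^{-\beta}\le C$. The least singular value $\varsigma$ of $H$ satisfies $|\det H|\le C\varsigma$. Hence $\mathbb P(\varsigma\le a)\le Ca^\beta$.

For $r>0$ define
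$$M_r(t,x)=r^{-d}\,\big|\{x'\in\Omega:\ |F_t(x')-F_t(x)|\le r\}\big| .$$
Let $K\ge1$ bound $D^2u_0$ on $\Omega$. If $|x'-x|\le\varsigma/K$, Taylor's formula gives $|F_t(x')-F_t(x)|\ge\frac12|H(x'-x)|$. These points contribute at most $C/|\det H|$ to $M_r$.

Let $S_k$ be the contribution of the shell $2^{-k-1}<|x'-x|\le2^{-k}$. It vanishes for all $k$ below some fixed $k_0$. The random vector $F_t(x')-F_t(x)$ has density at most $C|x'-x|^{-d}$, so $\mathbb ES_k\le C$. We have
$$M_r\le\frac C{|\det H|}+\sum_{k\ge k_0}S_k\,1_{\{\varsigma\le K2^{-k}\}} .$$
By subadditivity of $a\mapsto a^\beta$ and Hölder's inequality,
$$\mathbb EM_r^\beta\le C+\sum_{k\ge k_0}(\mathbb ES_k)^\beta\,\mathbb P(\varsigma\le K2^{-k})^{1-\beta}\le C,$$
uniformly in $r$, $t$ and $x$.

For each $A$, the map $(t,x)\mapsto(t,F_t(x))$ pulls null sets back to null sets, as in Lemma 3.2. By Lebesgue differentiation, $M_r(t,x)\to|B(0,1)|\,m_t(F_t(x))$ for a.e. $(t,x)$ as $r\to0$. Since $\|m_t\|_{L^p}^p=\int_\Omega m_t(F_t(x))^\beta dx$, Fatou's lemma gives $\mathbb E\int_{t_*}^1\|m_t\|_{L^p}^pdt<\infty$. ∎

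## Appendix B. Radial Kernels

**Proposition B.1.** *If $f$ is Lipschitz and $\langle f(z),f(z')\rangle$ depends only on $|z-z'|$, then the linear network has order $(d+1)/2$.*

*Proof.* By Bochner's theorem, $\langle f(z),f(z')\rangle=\int e^{i\xi\cdot(z-z')}d\nu(\xi)$ for a finite rotation-invariant measure $\nu$. Since $f$ is Lipschitz, Fatou's lemma gives $\int|\xi|^2d\nu<\infty$.

For large $|\xi|$, the ball $B(\xi,1)$ has at least $c|\xi|^{d-1}$ disjoint rotated copies, and their union has $\nu$-measure at most $C|\xi|^{-2}$. Hence
$$\nu(B(\xi,1))\le C(1+|\xi|)^{-d-1}.$$

Each component of $\theta f$ has the form $w(z)=\int e^{i\xi\cdot z}g(\xi)\,d\nu(\xi)$ with $\|g\|_{L^2(\nu)}\le|\theta|$. For $\chi\in C_c^\infty(\mathbb R^d)$, the Cauchy–Schwarz inequality gives
$$|\widehat{\chi w}(\zeta)|^2\le\Big(\int|\hat\chi(\zeta-\xi)|\,d\nu(\xi)\Big)\Big(\int|\hat\chi(\zeta-\xi)|\,|g(\xi)|^2d\nu(\xi)\Big).$$
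Since $\hat\chi$ decays rapidly, the first factor is at most $C(1+|\zeta|)^{-d-1}$. Multiplying by $(1+|\zeta|)^{d+1}$ and integrating in $\zeta$ yields $\|\chi w\|_{H^{(d+1)/2}}\le C|\theta|$. ∎
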